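# Sharp Iteration Complexity of a Multilevel Heterogeneous ADMM on Nested Meshes for Elliptic Optimal Control Problems with Rough Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multilevel heterogeneous ADMM (mhADMM) for elliptic optimal control problems with $L^1$-control cost was formulated for bounded measurable diffusion coefficients, with the iteration complexity $o(1/k)$ for the smallest squared KKT residual. We determine how far this bound can be improved. Suppose that the meshes are nested triangulations of a convex polytope, that the mesh sizes and inner tolerances are summable, that the penalty parameter does not exceed the weight of the $L^2$-control cost, and that the step length is at most $5/3$. Then the complexity is $o(k^{-2}\log k)$ in two dimensions and $o(k^{-5/3})$ in three dimensions. Both bounds are optimal, including the logarithm. The matching examples use uniform refinement at every iteration, exact subproblem solutions, and a continuous scalar coefficient arbitrarily close to one. Finally, we show that without nestedness no rate holds for all continuous coefficients, not even $O(1/k)$.

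**Keywords:** optimal control problems; ADMM; multilevel; rough coefficients; lower bounds

**MSC:** 49M41; 49M25; 65K10; 65N30

## 1. Introduction

An $L^1$-control cost produces controls with small support, which makes it useful for placing control devices [1]. We study the problem

$$
\begin{cases}
\min\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}\\
\text{s.t. } Ly=u+y_r \text{ in }\Omega,\qquad y=0\text{ on }\partial\Omega,\\
\phantom{\text{s.t. }} u\in U_{ad}=\{v\in L^2(\Omega): u_a\le v\le u_b \text{ a.e.}\}.
\end{cases}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex polytope, $y_d,y_r\in H^1(\Omega)$, $\alpha,\beta>0$, and $u_a<0<u_b$ are real numbers. The operator $Ly=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+c_0y$ is symmetric and uniformly elliptic, with $a_{ij},c_0\in L^\infty(\Omega)$ and $c_0\ge0$.

G. Wachsmuth and D. Wachsmuth [2] discretized the $L^1$-term by nodal quadrature. Song et al. [3] introduced a heterogeneous ADMM on a fixed mesh, with the consistent mass matrix in one subproblem and the lumped mass matrix in the other. For an $L^2$-control cost, Chen et al. [4] refined the mesh during the iteration. Chen, Song, Chen and Xu [5] combined these ideas in the mhADMM. For the coefficients above, their Theorem 4 states that $\min_{i\le k}R_i=o(1/k)$, where $R_i$ is the squared KKT residual on the $i$th mesh. To our knowledge, this is the best published bound for the mhADMM, and no lower bound has been published.

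General ADMM theory does not decide whether this bound is sharp. Lower bounds are available for general convex problems; see, for example, [6]. However, the smooth part of (1) is strongly convex, so the classical ADMM on a fixed mesh converges linearly [7]. The obstruction found here comes from the change of mesh. With $L^\infty$ coefficients, the finite element error can decay arbitrarily slowly, as Babuška and Osborn [8] showed in one dimension. We show that the residual nevertheless has a universal rate on nested meshes, and that the eigenvalues of $L^{-1}$ determine it. Put

$$
\Lambda(k)=\sum_{j=1}^k j^{-2/n},\qquad
\omega(k)=\frac{\Lambda(k)}{k^2}\asymp
\begin{cases}k^{-2}\log(k+1),&n=2,\\ k^{-5/3},&n=3.\end{cases}
$$

Let $\sigma$ be the penalty parameter and $\tau$ the step length. The mesh sizes and inner tolerances are always summable. Our results are the following.

- **Upper bound.** On nested meshes, with $\sigma\le\alpha$ and $\tau\le5/3$, we have $\min_{i\le k}R_i=o(\omega(k))$ (Theorem 1). This covers all step lengths admitted in [5] and the penalty $\sigma=\alpha$ used in its experiments.
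- **Lower bound.** For any $\sigma,\tau>0$ and any positive sequence $\rho_k\to0$, there is a continuous scalar coefficient on $(0,1)^n$ with $\min_{i\le k}R_i\ge\rho_k\omega(k)$ for infinitely many $k$ (Theorem 2 and Corollary 1). The mesh is refined uniformly at every iteration and the subproblems are solved exactly.
- **A scale of exact rates.** Take the setting of the lower bound and the parameters of the upper bound. For scalar coefficients with modulus of continuity $O(|\log r|^{-\mu})$, $\mu>0$, the worst-case order is exactly $k^{-4\mu}\omega(k)$.
- **Non-nested meshes.** Without nestedness, $\min_{i\le k}R_i$ can exceed any prescribed null sequence infinitely often (Theorem 3). Thus the complexity statement of [5, Theorem 4] needs an additional hypothesis. Its proof uses an $O(h^2)$ finite element estimate, which is not valid for all $L^\infty$ coefficients.

Several ideas come from earlier work. The stability argument uses the input–output approach to optimization algorithms [9]. The positivity of the symbol $G_t$ in Lemma 4 was established for the classical ADMM by Tao [10, Lemma 4.1]. Hiding oscillations of a coefficient from coarse meshes is in the spirit of [8]. The examples also use the resisting oracle method [11] and a second-order expansion familiar from small-amplitude homogenization [12].

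Section 2 recalls the algorithm and provides two elementary estimates. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2. The Multilevel Heterogeneous ADMM Algorithm

We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product, and $\|\cdot\|$ for the $L^2$ norm and the induced operator norms. Inequalities between self-adjoint operators refer to their quadratic forms. The constants $c,C>0$ never depend on the iteration index.

### 2.1. The mhADMM Algorithm

**Assumption 1.** The triangulations $\mathcal T_k$ of $\Omega$ are regular and quasi-uniform, uniformly in $k$. Their mesh sizes $h_k$ and the tolerances $\epsilon_k\ge0$ are summable.

The meshes are *nested* if $\mathcal T_{k+1}$ refines or equals $\mathcal T_k$ for every $k$. Let $V_k\subset H_0^1(\Omega)$ be the piecewise linear finite element space, with nodes $x_i$ and nodal basis $\phi_i$. Let $a(\cdot,\cdot)$ be the bilinear form of $L$, let $S=L^{-1}$, and define $S_kf\in V_k$ by $a(S_kf,v)=(f,v)$ for all $v\in V_k$. These operators are self-adjoint on $L^2(\Omega)$, and

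$$
(S_kf,f)=\max_{v\in V_k}\,\{2(f,v)-a(v,v)\}.
$$

Hence $0\le S_k\le S$, and $S_{k-1}\le S_k$ on nested meshes. Since $S:L^2\to H_0^1$ is compact, Céa's lemma gives $\|S-S_k\|\to0$.

As specified in [5, Section 2.1], the data enter through their $L^2$-projections. The gradient of the smooth part of the discrete cost is then

$$
F_k(u)=\alpha u+S_k\big(S_k(u+y_r)-y_d\big),
$$

a formula that makes sense for all $u\in L^2(\Omega)$. We write $F$ for the same map with $S$ in place of $S_k$. On $V_k$, define

$$
(v,w)_k=\sum_i v(x_i)w(x_i)\int_\Omega\phi_i,\qquad
g_k(z)=\beta\sum_i|z(x_i)|\int_\Omega\phi_i+\delta_{U_{ad}}(z),
$$

where $\delta_{U_{ad}}$ is the indicator function. The following is Algorithm 3 of [5] in operator notation, without a stopping test.

> **Algorithm 1** (mhADMM)
>
> **Input:** $\sigma,\tau>0$ and $z^0,\lambda^0\in V_1$ with $z^0\in U_{ad}$. For $k=1,2,\dots$:
>
> **Step 0.** Replace $z^{k-1},\lambda^{k-1}$ by their nodal interpolants in $V_k$. On nested meshes this changes nothing.
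>
> **Step 1.** Find $u^k\in V_k$ with $\|F_k(u^k)+\lambda^{k-1}+\sigma(u^k-z^{k-1})\|\le\epsilon_k$.
>
> **Step 2.** Let $z^k$ minimize $g_k(z)+(\lambda^{k-1},u^k-z)+\frac\sigma2(u^k-z,u^k-z)_k$ over $V_k$.
>
> **Step 3.** Set $\lambda^k=\lambda^{k-1}+\tau\sigma(u^k-z^k)$.

The residual of [5, Theorem 4] is

$$
R_k=\|F_k(u^k)+\lambda^{k-1}\|^2+\operatorname{dist}^2\big(\lambda^{k-1},\partial g_k(z^k)\big)+\|u^k-z^k\|^2 .
$$

The subdifferential and the distance are taken in $V_k$ with the $L^2$ inner product.

The *discrete solution* $\bar x_k=(\bar u_k,\bar\lambda_k)\in V_k^2$ is determined by $\bar\lambda_k=-F_k(\bar u_k)\in\partial g_k(\bar u_k)$. We write $x^*=(u^*,\lambda^*)$, where $u^*$ solves (1) and $\lambda^*=-F(u^*)$.

### 2.2. Two Auxiliary Estimates

Put $D_k(v,w)=(v,w)_k-(v,w)$.

**Lemma 1.** *For $v\in V_k$,*

$$
0\le D_k(v,v)\le\min\{4\|v\|^2,\ h_k^2\|\nabla v\|^2\}.
$$

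*On nested meshes, $D_{k+1}(v,v)\le D_k(v,v)$ for $v\in V_k$.*

**Proof.** If $v_0,\dots,v_n$ are the vertex values on a simplex $T$, then

$$
\int_Tv^2=\frac{|T|}{(n+1)(n+2)}\Big(\sum v_i^2+\big(\sum v_i\big)^2\Big).
$$

Thus $(v,v)_k\le(n+2)\|v\|^2$ and

$$
D_k(v,v)=\sum_{T\in\mathcal T_k}\frac{|T|}{(n+1)(n+2)}\sum_{i<j}(v_i-v_j)^2. \tag{2}
$$

This proves the first statement. Next, $(v,v)_k$ is the integral of the nodal interpolant of $v^2$ on $\mathcal T_k$. By convexity this interpolant lies above $v^2$. It therefore lies above the interpolant of $v^2$ on any refinement. □

Step 2 says that the functional $(\lambda^{k-1},\cdot)+\sigma(u^k-z^k,\cdot)_k$ is a subgradient of $g_k$ at $z^k$. Together with Step 1 and Lemma 1, this gives

$$
\sigma\|u^k-z^{k-1}\|-\epsilon_k\le\sqrt{R_k}\le C\big(\|u^k-z^{k-1}\|+\|u^k-z^k\|+\epsilon_k\big). \tag{3}
$$

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$. The min–max principle and comparison with the Dirichlet Laplacian on a cube containing $\Omega$ give $s_j\le Cj^{-2/n}$. In particular, $\operatorname{tr}S^2<\infty$. By Fan's maximum principle [13],

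$$
\sum_{j=1}^m(Sv_j,v_j)\le\sum_{j=1}^ms_j\le C\Lambda(m)\quad\text{for orthonormal }v_1,\dots,v_m. \tag{4}
$$

**Lemma 2.** *Let $A_1,\dots,A_m\ge0$ be self-adjoint operators of finite rank with $\sum_iA_i\le c_1S+c_2I$, where $c_1,c_2\ge0$. Then $\sum_i\|A_i\|\le Cc_1\Lambda(m)+c_2m$.*

**Proof.** For each $A_i$, choose an eigenvector for its largest eigenvalue. Let $v_1,\dots,v_d$, $d\le m$, be an orthonormal basis of the span of these vectors. Then $\|A_i\|\le\sum_j(A_iv_j,v_j)$. Sum over $i$ and apply (4). □

We also use two standard facts [14,15]. On a convex domain, the Dirichlet solution operator $S_\Delta=(-\Delta)^{-1}$ satisfies $\|S_\Delta f\|_{H^2}\le C\|f\|$. Moreover, $\min_{v\in V_k}\|\nabla(y-v)\|\le Ch_k\|y\|_{H^2}$ for $y\in H^2\cap H_0^1$.

## 3. Convergence Analysis

We first estimate how far the discrete solution moves when the mesh is refined. We then show that the iterates follow it with exponentially fading memory. Assumption 1 holds throughout.

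On nested meshes, define for $k\ge2$

$$
E_k=S_k-S_{k-1}\ge0,\qquad
e_k=(E_ky_r,y_r)+(E_ky_d,y_d)+\operatorname{tr}(S^{1/2}E_kS^{1/2}).
$$

Since $\sum_kE_k\le S$, Lemma 2 and $\operatorname{tr}S^2<\infty$ yield

$$
\sum_{i=2}^k\|E_i\|\le C\Lambda(k),\qquad \sum_{i=2}^\infty e_i<\infty. \tag{5}
$$

**Lemma 3.** *We have $\bar x_k\to x^*$ in $L^2(\Omega)^2$. If the meshes are nested, then*

$$
\|\bar x_k-\bar x_{k-1}\|\le C\big(h_{k-1}+\sqrt{\|E_k\|e_k}\big),\qquad k\ge2.
$$

**Proof.** We compare $\bar u_k$ with the variational discretization [16]. Let $\Psi(p)=\Pi_{[u_a,u_b]}(\operatorname{soft}(p,\beta)/\alpha)$, where $\Pi$ is the projection and $\operatorname{soft}(p,\beta)=\operatorname{sgn}(p)(|p|-\beta)_+$. Let $\hat u_k\in U_{ad}$ solve (1) with $S$ replaced by $S_k$. Then

$$
\hat u_k=\Psi(p_k),\qquad p_k=S_k\big(y_d-S_k(\hat u_k+y_r)\big)\in V_k.
$$

Both $p_k$ and $\hat u_k$ are bounded in $H_0^1(\Omega)$.

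Let $\tilde u$ be the nodal interpolant of $\hat u_k$, and put $\tilde\lambda=p_k-\alpha\tilde u$. The scalar maps $\alpha\Psi$ and $\mathrm{id}-\alpha\Psi$ are 1-Lipschitz. Hence $|\tilde u-\hat u_k|\le h_k|\nabla p_k|/\alpha$ on each simplex, and (2) gives $D_k(\tilde\lambda,\tilde\lambda)\le D_k(p_k,p_k)\le Ch_k^2$.

The scalar optimality condition at each node shows that $(\tilde\lambda,\cdot)_k$ is a subgradient of $g_k$ at $\tilde u$. With $w=\bar u_k-\tilde u$, monotonicity gives $(\bar\lambda_k-\tilde\lambda,w)\ge D_k(\tilde\lambda,w)$. Since

$$
\bar\lambda_k-\tilde\lambda=-(\alpha+S_k^2)w-S_k^2(\tilde u-\hat u_k),
$$

we obtain $\alpha\|w\|^2\le Ch_k\|w\|$. Thus $\hat x_k=(\hat u_k,-F_k(\hat u_k))$ satisfies $\|\bar x_k-\hat x_k\|\le Ch_k$.

The maps $F_k$ are uniformly Lipschitz and $\alpha$-strongly monotone. Therefore

$$
\|\hat x_k-x^*\|\le C\|(F_k-F)(u^*)\|\to0,\qquad
\|\hat x_k-\hat x_{k-1}\|\le C\|(F_k-F_{k-1})(\hat u_{k-1})\|.
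$$

It remains to estimate the last term on nested meshes. We have

$$
(F_k-F_{k-1})(u)=S_kE_k(u+y_r)+E_k\big(S_{k-1}(u+y_r)-y_d\big).
$$

Positivity gives $\|E_kv\|^2\le\|E_k\|(E_kv,v)$, which handles $y_r$ and $y_d$. Every $v\in H_0^1(\Omega)$ equals $S^{1/2}f$ for some $f$ with $\|f\|^2=a(v,v)$, so $(E_kv,v)\le e_k\,a(v,v)$. This handles $\hat u_{k-1}$ and $S_{k-1}(\hat u_{k-1}+y_r)$. □

For $t\in(0,1/2]$, put $\gamma=1-\tau t$ and

$$
G_t(q)=\frac{(1-tq)(1+(\tau-1)q)}{1-\gamma q},\qquad
H_t(q)=\frac{(1-tq)(1-q)}{1-\gamma q}.
$$

**Lemma 4.** *Let $0<\tau\le5/3$ and $0<t_1\le t_0\le1/2$. There are constants $m_0>4m_1\ge0$ such that*

$$
\operatorname{Re}G_t(q)\ge m_0,\qquad \operatorname{Re}H_{t_0}(q)\ge-m_1\qquad(|q|=1,\ t_1\le t\le t_0).
$$

**Proof.** Suppose $\tau<1$. By symmetry, take $\operatorname{Im}q\le0$. The function $A(x)=\arg(1-xq)\in[0,\pi/2)$ is nondecreasing on $[0,1)$. Thus $\arg G_t=A(t)-[A(\gamma)-A(1-\tau)]$ is a difference of two numbers in $[0,\pi/2)$. Compactness provides $m_0>0$.

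Suppose $\tau\ge1$. Then $|1-\gamma q|^2(\operatorname{Re}G_t-1/6)$ is a polynomial in $\operatorname{Re}q$ of degree at most two, with quadratic coefficient $-2t(\tau-1)\le0$. It is nonnegative at both endpoints, because

$$
G_t(1)=\frac{1-t}t\ge1,\qquad G_t(-1)=\frac{(1+t)(2-\tau)}{2-\tau t}\ge\frac16.
$$

So we may take $m_0=1/6$.

Now let $t=t_0$, $x=1-\operatorname{Re}q$ and $w=\tau t(1+t)-2(1-t)$. Expanding gives

$$
|1-\gamma q|^2\operatorname{Re}H_t(q)=x(2tx-w),\qquad w\le\tfrac34\tau-1\le\tfrac14.
$$

If $w\le0$, take $m_1=0$. Otherwise $\tau>1$, $\tau t\ge\frac23(1+w)$ and $t\ge2/5$. Since $|1-\gamma q|\ge\tau t$,

$$
\operatorname{Re}H_t(q)\ge-\frac{w^2}{8t(\tau t)^2}\ge-\frac9{320}.
$$

Then $m_1=1/32$ satisfies $4m_1<1/6=m_0$. □

Set $\bar x_0=(z^0,\lambda^0)$ and $d_k=\epsilon_k+\|\bar x_k-\bar x_{k-1}\|$.

**Lemma 5.** *Let the meshes be nested, $0<\sigma\le\alpha$ and $0<\tau\le5/3$. There is $\vartheta\in(0,1)$ such that*

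$$
\|(z^k,\lambda^k)-\bar x_k\|+\sqrt{R_k}\le C\Big(\vartheta^k+\sum_{i=1}^k\vartheta^{k-i}d_i\Big).
$$

**Proof.** *Step 1: Error equations.* Put

$$
U_k=u^k-\bar u_k,\quad Z_k=z^k-\bar u_k,\quad Y_k=(\lambda^k-\bar\lambda_k)/\sigma,\quad r_k=U_k-Z_k,
$$

and $X_k=\|Z_k\|+\|Y_k\|$. Note that $X_0=0$. Let $P_k=\sigma(\alpha+\sigma+S_k^2)^{-1}$, which maps $V_k$ into itself. Steps 1 and 3 of Algorithm 1 give

$$
U_k=P_k(Z_{k-1}-Y_{k-1})+\xi_k,\qquad Y_k=Y_{k-1}+\tau r_k+\zeta_k, \tag{6}
$$

with $\xi_k,\zeta_k\in V_k$ of norm at most $Cd_k$. Step 2 and the monotonicity of $\partial g_k$ give

$$
(Y_k+(1-\tau)r_k,Z_k)+D_k(r_k,Z_k)\ge0. \tag{7}
$$

Let $P=\sigma(\alpha+\sigma+S^2)^{-1}$ and $o_k=\|P_k-P\|+h_k$, so that $o_k\to0$. Write $|\cdot|_M$ for the $\ell^2$-norm of a sequence over $1\le k\le M$. We claim that any sequences with $k$th terms in $V_k$ that satisfy (6), (7) and $X_0=0$ obey

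$$
|X|_M\le C|\pi|_M,\qquad \pi_k=\|\xi_k\|+\|\zeta_k\|+o_kX_{k-1}, \tag{8}
$$

with $C$ independent of $M$ and of the sequences.

*Step 2: The first term of (7).* Let $q$ denote the delay, $(qZ)_k=Z_{k-1}$. For a fixed operator $\tilde P$, put $\tilde\xi_k=\xi_k+(P_k-\tilde P)(Z_{k-1}-Y_{k-1})$. Then (6) becomes

$$
\big(1-(1-\tau\tilde P)q\big)Y=-\tau(1-\tilde Pq)Z+\tau\tilde\xi+\zeta,\qquad \tau r=(1-q)Y-\zeta. \tag{9}
$$

Take $\tilde P=P$. Its spectrum lies in an interval $[t_1,t_0]$ with $t_1>0$ and $t_0=\sigma/(\alpha+\sigma)\le1/2$. Hence $\|1-\tau P\|<1$, and a Neumann series gives

$$
|Y|_M\le C(|Z|_M+|\pi|_M),\qquad |Y+(1-\tau)r+G_P(q)Z|_M\le C|\pi|_M. \tag{10}
$$

The term $(G_P(q)Z)_k$ depends only on $Z_1,\dots,Z_k$. We may therefore truncate $Z$ after index $M$ and apply Parseval's identity, the spectral theorem and Lemma 4. This gives $\sum_{k\le M}((G_P(q)Z)_k,Z_k)\ge m_0|Z|_M^2$, and so

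$$
\sum_{k\le M}(Y_k+(1-\tau)r_k,Z_k)\le-m_0|Z|_M^2+C|\pi|_M|Z|_M. \tag{11}
$$

*Step 3: The second term of (7).* Now take $\tilde P=t_0I$ in (9). Then $r=-H_{t_0}(q)Z+w$, where $w$ is a sum of convolutions of $\tilde\xi$ and $\zeta$ with summable scalar kernels supported on nonnegative indices.

The operator $t_0I-P_k=t_0S_k^2(\alpha+\sigma+S_k^2)^{-1}$ has range in $V_k$ and is uniformly bounded from $L^2$ to $H_0^1$. By Lemma 1, for $i\le k$,

$$
D_k(\tilde\xi_i,\tilde\xi_i)^{1/2}\le D_i(\tilde\xi_i,\tilde\xi_i)^{1/2}\le2\|\xi_i\|+Ch_iX_{i-1}\le C\pi_i.
$$

The same bound holds for $\zeta_i$. Hence $\sum_{k\le M}D_k(w_k,w_k)\le C|\pi|_M^2$.

Put $W=(H_{t_0}(q)+m_1)Z$, so that $W_k\in V_k$. Parseval's identity and Lemma 4 give $\sum_{k\le j}\mathcal B(W_k,Z_k)\ge0$ for every symmetric positive semidefinite form $\mathcal B$ on $V_j$. By Lemma 1, $D_j-D_{j+1}$ is such a form. Consequently,

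$$
\sum_{k\le M}D_k(W_k,Z_k)=\sum_{k\le M}D_M(W_k,Z_k)+\sum_{j<M}\sum_{k\le j}(D_j-D_{j+1})(W_k,Z_k)\ge0.
$$

Since $r=-W+m_1Z+w$, it follows that

$$
\sum_{k\le M}D_k(r_k,Z_k)\le4m_1|Z|_M^2+C|\pi|_M|Z|_M. \tag{12}
$$

Now (7), (11), (12) and $m_0>4m_1$ give $|Z|_M\le C|\pi|_M$. Together with (10), this proves (8).

*Step 4: Exponential weights.* Let $1/2<\vartheta<1$ and $\tilde X_k=\vartheta^{-k}X_k$. The sequences $\vartheta^{-k}(U_k,Z_k,Y_k)$ satisfy (7). They also satisfy (6), with perturbations in $V_k$ of norm at most $C(\vartheta^{-k}d_k+(1-\vartheta)\tilde X_{k-1})$. By (8),

$$
\sum_{k\le M}\tilde X_k^2\le C_1\sum_{k\le M}\big(\vartheta^{-2k}d_k^2+(o_k+1-\vartheta)^2\tilde X_{k-1}^2\big),
$$

where $C_1$ does not depend on $\vartheta$.

Fix $\vartheta$ so close to one that $C_1(o_k+1-\vartheta)^2\le1/2$ for all large $k$. Absorbing those terms gives

$$
\tilde X_M^2\le C\Big(1+\sum_{k\le M}\vartheta^{-2k}d_k^2\Big).
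$$

This implies the asserted bound for $X_M$. Finally, (3) and (6) give $\sqrt{R_k}\le C(X_k+X_{k-1}+d_k)$. □

**Theorem 1.** *Let Assumption 1 hold, let the meshes be nested, and let $0<\sigma\le\alpha$ and $0<\tau\le5/3$.*

*(i) The iterates $(u^k,z^k,\lambda^k)$ converge to $(u^*,u^*,\lambda^*)$ in $L^2$, and*

$$
\sum_{i=1}^k\sqrt{R_i}=o\big(\sqrt{\Lambda(k)}\big),\qquad \min_{i\le k}R_i=o(\omega(k)).
$$

*(ii) Suppose also that $h_k+\epsilon_k\le C2^{-k}$ and $L=-\operatorname{div}(\kappa\nabla\cdot)$, where the scalar coefficient satisfies, for some $\mu>0$,*

$$
|\kappa(x)-\kappa(x')|\le C\big|\log|x-x'|\big|^{-\mu}\qquad(0<|x-x'|\le1/2). \tag{13}
$$

*Then $\min_{i\le k}R_i=O(k^{-4\mu}\omega(k))$.*

**Proof.** (i) Lemma 3 gives $d_k\to0$, so convergence follows from Lemmas 3 and 5. For fixed $m$, these lemmas, (5) and the Cauchy–Schwarz inequality give

$$
\sum_{i\le k}\sqrt{R_i}\le C\Big(1+\sum_{i\le k}d_i\Big)\le C_m+C\Big(\Lambda(k)\sum_{i>m}e_i\Big)^{1/2},
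$$

where $C$ is independent of $m$. Divide by $\sqrt{\Lambda(k)}$, let $k\to\infty$, and then let $m\to\infty$. The second estimate follows from $k\min_{i\le k}\sqrt{R_i}\le\sum_{i\le k}\sqrt{R_i}$.

(ii) For $m\ge2$, put

$$
\tilde\kappa(x)=\min_{x'\in\bar\Omega}\big\{\kappa(x')+2^{m/2}\|\kappa\|_\infty|x-x'|\big\}.
$$

Then $\min\kappa\le\tilde\kappa\le\kappa$, $\|\kappa-\tilde\kappa\|_\infty\le Cm^{-\mu}$ and $\|\nabla\tilde\kappa\|_\infty\le C2^{m/2}$.

Let $\tilde y\in H_0^1$ solve $-\operatorname{div}(\tilde\kappa\nabla\tilde y)=f$. The energy estimate gives $\|\nabla(Sf-\tilde y)\|\le Cm^{-\mu}\|\nabla Sf\|$. The identity $-\Delta\tilde y=(f+\nabla\tilde\kappa\cdot\nabla\tilde y)/\tilde\kappa$ gives $\|\tilde y\|_{H^2}\le C2^{m/2}\|f\|$. Since $((S-S_m)f,f)=\min_{v\in V_m}a(Sf-v,Sf-v)$, we obtain

$$
S-S_m\le C(m^{-2\mu}S+2^{-m}I).
$$

Let $v_j$ be orthonormal eigenfunctions of $S$. Using also $S-S_m\le S$, we find

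$$
((S-S_m)v_j,v_j)\le C\big(m^{-2\mu}s_j+2^{-m/4}s_j^{3/4}\big).
$$

As $\sum_js_j^{7/4}<\infty$, it follows that $\sum_{i>m}e_i\le Cm^{-2\mu}$.

Take $m=\lfloor k/4\rfloor$. Lemma 2 gives $\sum_{m<i\le k}\|E_i\|\le Ck^{-2\mu}\Lambda(k)$. By Lemmas 3 and 5,

$$
\sum_{k/2<i\le k}\sqrt{R_i}\le C\vartheta^{k/4}+C\sum_{m<i\le k}d_i\le Ck^{-2\mu}\sqrt{\Lambda(k)}.
$$

The left side has at least $k/2$ terms, which proves (ii). □

**Remark 1.** If $\|S-S_k\|\le Ch_k^2$, as for the Laplacian, then $\sum_kd_k<\infty$, and the proof of (i) gives $o(k^{-2})$. The logarithm and the exponent $5/3$ are therefore caused by the lack of elliptic regularity.

## 4. Worst-Case Examples

In this section $\Omega=(0,1)^n$, $L=-\operatorname{div}(\kappa\nabla\cdot)$ and $\epsilon_k=0$. The parameters $\alpha,\beta,\sigma,\tau>0$ are arbitrary. We only require that the target cannot be reached exactly in the Poisson problem.

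**Assumption 2.** For every $z\in U_{ad}$, we have $S_\Delta(z+y_r)\ne y_d$.

This holds whenever $y_d\notin H_0^1(\Omega)$, for instance for $y_d=1$.

The idea is to let the $k$th mesh reveal an oscillation of $\kappa$ in a cube of volume about $1/k$. The adjoint state then changes by a dipole-like field, whose squared $L^2$-norm is of order $\omega(k)$. Lemma 6 proves the required estimate in the presence of all earlier oscillations.

### 4.1. Perturbations That Coarser Meshes Do Not See

Let $\ell$ be a power of two with $\ell\le1$. Denote by $\mathcal U_\ell$ the uniform triangulation cut out by the hyperplanes $x_i\in\ell\mathbb Z$ and $x_i-x_j\in\ell\mathbb Z$. Denote by $\mathcal U_\ell'$ its image under $x_1\mapsto1-x_1$. These two meshes have the same nodes and the same mesh size $\sqrt n\,\ell$. Each of the two families is nested.

Let $\phi$ be the hat function of $\mathcal U_{1/2}$ at the center of the unit cube. Put

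$$
x^0=(\tfrac78,\tfrac38),\ \ \nu=(1,-1)\quad(n=2),\qquad
x^0=(\tfrac78,\tfrac34,\tfrac38),\ \ \nu=(1,0,-1)\quad(n=3).
$$

A small ball around $x^0$ lies inside one simplex of $\mathcal U_1$ and inside one simplex of $\mathcal U'_{1/2}$. On this ball, $\phi(x)=(1-2\nu\cdot x)_+$, and $\nu\cdot x^0=1/2$.

Choose a nonzero smooth function $b_0$ with compact support in the ball and $|b_0|\le1$. Let it be odd about $x^0$ and nonnegative where $\nu\cdot x<1/2$. Then $\int b_0=0$, and $\int b_0\nabla\phi$ is a nonzero multiple of $\nu$.

Extend $b_0$ and $\phi$ periodically. For a dyadic cube $Q$ of side at least $2\ell$, put

$$
b_{Q,\ell}(x)=\mathbf 1_Q(x)\,b_0\big(x/(2\ell)\big).
$$

This function is smooth and has the following property.

**(P)** The function $b_{Q,\ell}$ has mean zero on every simplex of $\mathcal U_{\ell'}$ with $\ell'>\ell$, and on every simplex of $\mathcal U'_{\ell'}$ with $\ell'\ge\ell$. Adding a multiple of it to $\kappa$ therefore changes no stiffness matrix on these meshes.

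We write $F_\ell^\kappa$ for the discrete gradient on $\mathcal U_\ell$ with coefficient $\kappa$.

**Lemma 6.** *Let Assumption 2 hold. There are $\eta_*\in(0,1/4]$, $\theta\in(0,1)$, $c>0$ and a power of two $N_0\ge4$, depending only on $n,y_d,y_r,u_a,u_b$, with the following property.*

*Let $N\ge N_0$ be a power of two, and divide $\Omega$ into $K=N^n$ equal cubes. Let $\ell\le1/K$, $\|\kappa-1\|_\infty\le\eta_*$, $0<\eta\le\eta_*$ and $z\in U_{ad}$. Then at least $\theta K$ of the cubes $Q$ satisfy*

$$
\big\|F_\ell^{\kappa+\eta b_{Q,\ell}}(z)+F_\ell^{\kappa-\eta b_{Q,\ell}}(z)-2F_\ell^\kappa(z)\big\|\ge c\,\eta^2\sqrt{\omega(K)}. \tag{14}
$$

**Proof.** The constants below do not depend on $\eta_*,\eta,N,\ell,\kappa,z$. We fix $\eta_*$ and $N_0$ at the end.

*Step 1: The second difference.* Let $V$ be the finite element space on $\mathcal U_\ell$. For a coefficient $\kappa'\ge1/2$ and $\Phi\in L^2(\Omega)^n$, define $\Gamma_{\kappa'}\Phi\in\nabla V$ by

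$$
(\kappa'\Gamma_{\kappa'}\Phi,\nabla w)=(\Phi,\nabla w)\qquad(w\in V).
$$

Then $\Gamma_1$ is the orthogonal projection onto $\nabla V$, and $\|\Gamma_{\kappa'}\|\le2$. The identity $\Gamma_{\kappa'}-\Gamma_1=\Gamma_{\kappa'}(1-\kappa')\Gamma_1$ gives $\|\Gamma_{\kappa'}-\Gamma_1\|\le2\|\kappa'-1\|_\infty$.

The discrete solution operator $S_h$ for $\kappa$ satisfies $\nabla S_h=\Gamma_\kappa\nabla S_\Delta$. Hence $0\le S_h\le2S_\Delta$ and

$$
\|\nabla(S_h-S_\Delta)v\|\le2\eta_*(S_\Delta v,v)^{1/2}+C\ell\|v\|. \tag{15}
$$

For a cube $Q$, write $b=b_{Q,\ell}$ and $A_Q=\mathbf 1_Q\nabla S_h$. Let $S_h^\pm$ and $\Gamma_\pm$ correspond to $\kappa\pm\eta b$, and put $B_\pm=S_h^\pm-S_h$. The Galerkin equations give

$$
\nabla B_\pm f=\mp\eta\,\Gamma_\pm(bA_Qf),\qquad (B_\pm f,v)=\mp\eta\,(b\nabla S_h^\pm f,A_Qv).
$$

Substituting the first identity into the second, we find

$$
B_\pm=A_Q^*\big(\mp\eta b+\eta^2b\Gamma_\pm b\big)A_Q,\qquad
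B:=B_++B_-=\eta^2A_Q^*\,b(\Gamma_++\Gamma_-)b\,A_Q. \tag{16}
$$

Put $f_0=z+y_r$ and $f_1=S_hf_0-y_d$. The function on the left side of (14) equals $Bf_1+S_hBf_0+(B_+^2+B_-^2)f_0$. By (16), its norm is at least

$$
\|Bf_1\|-C\eta^2\big(\|A_QS_h\|+\|A_Q\|^3\big)\|A_Qf_0\|. \tag{17}
$$

*Step 2: Cubes on which the adjoint gradient is not small.* Let $p=S_\Delta(S_\Delta f_0-y_d)$, and let $\xi_Q$ be the mean of $\nabla p$ over $Q$. By Assumption 2, $p$ is a nonzero element of $H_0^1(\Omega)$, so $\nu\cdot\nabla p\ne0$.

The map $z\mapsto\nabla p$ is affine and compact, and $U_{ad}$ is weakly compact. Hence $\|\nu\cdot\nabla p\|\ge3c_1>0$, uniformly in $z$. Also $\|\nabla p\|_{L^4}\le C\|p\|_{H^2}\le C$.

Consider the piecewise constant function with values $\nu\cdot\xi_Q$. Its $L^4$-norm is bounded. By Poincaré's inequality, its $L^2$-norm is at least $2c_1$ for large $N$. If $\Omega'$ is the set where its modulus is at least $c_1$, Hölder's inequality gives $4c_1^2\le c_1^2+C|\Omega'|^{1/2}$. Thus there is $\theta>0$ such that

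$$
|\nu\cdot\xi_Q|\ge c_1\quad\text{for at least }2\theta K\text{ cubes}. \tag{18}
$$

*Step 3: Test functions.* Call $Q$ *interior* if its center $x_Q$ is farther than $N^{-1/2}$ from $\partial\Omega$. For large $N$, all but $\theta K/2$ cubes are interior.

Fix a smooth function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For interior $Q$, with $r=|x-x_Q|$, define

$$
\psi_Q(x)=\xi_Q\cdot(x-x_Q)\times
\begin{cases}\chi\big(2\log(Nr)/\log N\big),&n=2,\\ \chi(Nr-1),&n=3,\end{cases}
\qquad v_Q=-\Delta\psi_Q.
$$

Then $S_\Delta v_Q=\psi_Q$, and $\nabla\psi_Q=\xi_Q$ on $Q$.

For $n=2$, the function $v_Q$ is supported in $1/N\le r\le N^{-1/2}$ and is bounded by $C|\xi_Q|/(r\log N)$. For $n=3$, it is supported in $r\le2/N$ and is bounded by $C|\xi_Q|N$. In both cases,

$$
\|v_Q\|^2\le C|\xi_Q|^2/\Lambda(K). \tag{19}
$$

Let $w_1,\dots,w_d$, $d\le K$, be an orthonormal basis of the span of the $v_Q$. Put

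$$
\varrho_Q^2=\sum_j\|\nabla(S_h-S_\Delta)w_j\|_{L^2(Q)}^2.
$$

For interior cubes, the Cauchy–Schwarz inequality gives

$$
\|A_Qv_Q-\xi_Q\|_{L^2(Q)}\le\varrho_Q\|v_Q\|. \tag{20}
$$

*Step 4: Averaging over the cubes.* Let $\delta=\eta_*+1/N$. We have four bounds:

$$
\begin{aligned}
&\sum_Q\big(|\xi_Q|^2/K+\|A_Qf_0\|^2+\|A_QS_h\|^2\big)\le C,
&&\sum_Q\|A_Q\|^2\le C\Lambda(K),\\
&\sum_Q\|A_Qf_1-\xi_Q\|^2_{L^2(Q)}\le C\delta^2,
&&\sum_Q\varrho_Q^2\le C\delta^2\Lambda(K).
\end{aligned}\tag{21}
$$

To verify them, note that $\sum_QA_Q^*A_Q\le4S_\Delta$. The first bound follows from this, from $\|\nabla p\|\le C$, and from $\sum_Q\|A_QS_h\|^2\le4\operatorname{tr}(S_hS_\Delta S_h)\le C$. The second is Lemma 2 applied with $S_\Delta$. For the third, (15) gives $\|\nabla S_hf_1-\nabla p\|\le C\delta$, and we apply Poincaré's inequality on each cube. The fourth follows from (15), (4) and $\ell^2K\le1/K\le\delta^2$.

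For each of the four sums, discard the cubes whose summand exceeds $8/(\theta K)$ times the stated bound. This removes at most $\theta K/2$ cubes in total. At least $\theta K$ interior cubes that satisfy the inequality in (18) remain.

*Step 5: The estimate on a remaining cube.* By (19)–(21),

$$
|\xi_Q|\le C,\qquad \|v_Q\|\le C\Lambda(K)^{-1/2},
$$

$$
\|A_Qf_1-\xi_Q\|_{L^2(Q)}+\|A_Qv_Q-\xi_Q\|_{L^2(Q)}\le C\delta K^{-1/2}.
$$

Using (16) and $\|\Gamma_\pm-\Gamma_1\|\le4\eta_*$, we obtain

$$
(Bf_1,v_Q)\ge\eta^2\big(2\|\Gamma_1(b\xi_Q)\|^2-C\delta/K\big).
$$

The function $w(x)=2\ell\,\mathbf 1_Q(x)\phi(x/(2\ell))$ belongs to $V$. Therefore

$$
\|\Gamma_1(b\xi_Q)\|\ge\frac{|(b\xi_Q,\nabla w)|}{\|\nabla w\|}\ge c\,|\nu\cdot\xi_Q|K^{-1/2}\ge cK^{-1/2}.
$$

If $\eta_*$ is small and $N_0$ is large, it follows that $(Bf_1,v_Q)\ge c\eta^2/K$. Hence $\|Bf_1\|\ge c\eta^2\sqrt{\Lambda(K)}/K$.

Since $\Lambda(K)\le CK^{1/3}$, the term subtracted in (17) is at most

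$$
C\eta^2\big(K^{-1/2}+(\Lambda(K)/K)^{3/2}\big)K^{-1/2}\le C\eta^2/K.
$$

As $\Lambda(K)\to\infty$, a further increase of $N_0$ proves (14). □

### 4.2. Uniformly Refined Meshes

For $j\ge0$, let $N_j\ge N_0$ be the smallest power of two with $\theta N_j^n\ge2^j$. Put $K_j=N_j^n$, so that $2^j\le K_j\le C2^j$. Fix a power of two $\ell_0$ with $\ell_0\le\inf_j2^j/K_j$, and use the meshes

$$
\mathcal T_k=\mathcal U_{\ell_k},\qquad \ell_k=2^{-k}\ell_0. \tag{22}
$$

We call the indices $2^j\le k<2^{j+1}$ the $j$th *block*. In this block, $\ell_k\le1/K_j$.

> **Algorithm 2** (Construction of the diffusion coefficient)
>
> **Input:** an initial point for Algorithm 1, and numbers $\eta_j>0$ with $\sum_{j\ge0}\eta_j\le\eta_*$. Set $\kappa_0=1$. For $k=1,2,\dots$, with $k$ in the $j$th block:
>
> **Step 1.** Apply Lemma 6 with $(N,\ell,\kappa,\eta,z)=(N_j,\ell_k,\kappa_{k-1},\eta_j,z^{k-1})$. Choose a cube $Q$ that satisfies (14) and has not yet been chosen in this block.
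>
> **Step 2.** Among $\kappa_{k-1}$ and $\kappa_{k-1}\pm\eta_jb_{Q,\ell_k}$, let $\kappa_k$ maximize $\|F_{\ell_k}^{\kappa_k}(z^{k-1})+\lambda^{k-1}\|$.
>
> **Step 3.** Perform iteration $k$ of Algorithm 1 with the coefficient $\kappa_k$.

**Theorem 2.** *Let Assumption 2 hold, let $\sigma,\tau>0$, and use the meshes (22) with exact subproblem solutions. For every initial point and every positive sequence with $\sum_j\eta_j\le\eta_*$, there is $\kappa\in C(\bar\Omega)$ with $\|\kappa-1\|_\infty\le\sum_j\eta_j$ such that*

$$
R_k\ge c_*\,\eta_j^4\,\omega(2^j)\qquad(j\ge0,\ 2^j\le k<2^{j+1}).
$$

*The constant $c_*>0$ depends neither on the initial point nor on $(\eta_j)$.*

**Proof.** The perturbations within one block have disjoint supports. Thus $\|\kappa_k-1\|_\infty\le\eta_*$ throughout, and Lemma 6 applies. Fewer than $2^j\le\theta K_j$ cubes have been chosen earlier in the block, so Step 1 is always possible.

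The $j$th block adds a smooth function bounded by $\eta_j$. Hence $\kappa_k$ converges uniformly to a continuous function $\kappa$. By (P), $\kappa$ and $\kappa_k$ give the same stiffness matrices on $\mathcal T_1,\dots,\mathcal T_k$. The constructed iterates are therefore those of Algorithm 1 for the single coefficient $\kappa$.

Adding $\lambda^{k-1}$ to each of the three gradients in (14) does not change their second difference. So Step 2 ensures

$$
\|F_k(z^{k-1})+\lambda^{k-1}\|\ge\tfrac14c\,\eta_j^2\sqrt{\omega(K_j)}.
$$

Because the $u$-subproblem is solved exactly,

$$
F_k(z^{k-1})+\lambda^{k-1}=-(\alpha+\sigma+S_k^2)(u^k-z^{k-1}).
$$

The result now follows from (3), $\|S_k\|\le2\|S_\Delta\|$ and $\omega(K_j)\ge c\,\omega(2^j)$. □

**Corollary 1.** *In the setting of Theorem 2, the following hold, with $\|\kappa-1\|_\infty$ as small as desired.*

*(i) For every positive sequence $\rho_k\to0$, there is $\kappa\in C(\bar\Omega)$ with $\min_{i\le k}R_i\ge\rho_k\omega(k)$ for infinitely many $k$.*

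*(ii) For every $\mu>0$, there are $c>0$ and a coefficient $\kappa$ satisfying (13) with $\min_{i\le k}R_i\ge c\,k^{-4\mu}\omega(k)$ for all $k\ge1$.*

*Thus both rates in Theorem 1 are optimal.*

**Proof.** (i) Choose $j_1<j_2<\cdots$ so that the numbers $t_m=(\rho_{2^{j_m}}/c_*)^{1/4}$ have a sufficiently small sum. Put

$$
\eta_j=\sum_mt_m2^{-|j-j_m|/4},
$$

so that $\sum_j\eta_j\le C\sum_mt_m$. Since $\Lambda(k)/k$ is nonincreasing, $\omega(2^j)\ge2^{j_m-j}\omega(2^{j_m})$ for $j\le j_m$. For $k=2^{j_m}$ and all $i\le k$, Theorem 2 gives $R_i\ge c_*t_m^4\omega(k)=\rho_k\omega(k)$.

(ii) Take $\eta_j=\eta_02^{-\mu j}$ with $\eta_0$ small. The lower bound follows from Theorem 2, since $\omega$ is nonincreasing.

It remains to check (13). The $j$th block adds a function bounded by $\eta_j$, with Lipschitz constant at most $C2^{2^{j+1}}$. For small $r=|x-x'|$, let $J$ be the largest integer with $2^{2^{J+1}}\le r^{-1/2}$. Then

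$$
|\kappa(x)-\kappa(x')|\le Cr^{1/2}+2\sum_{j>J}\eta_j\le C|\log r|^{-\mu}.\qquad\square
$$

### 4.3. Non-Nested Meshes

On nested meshes, (5) limits the total effect of the oscillations. Without nestedness, one oscillation can be revealed and hidden repeatedly.

**Theorem 3.** *Let Assumption 2 hold, let $\sigma,\tau>0$ and $z^0=\lambda^0=0$, and solve the subproblems exactly. For every positive sequence $\rho_k\to0$, there are a coefficient $\kappa\in C(\bar\Omega)$ with $\|\kappa-1\|_\infty\le1/4$ and meshes satisfying Assumption 1, with $h_k$ nonincreasing, such that*

$$
\min_{i\le k}R_i\ge\rho_k\quad\text{for infinitely many }k.
$$

**Proof.** We first record an error bound. By (3) and the definition of $R_k$, the quantities $\|u^k-z^{k-1}\|$, $\|u^k-z^k\|$ and $\operatorname{dist}(-F_k(z^k),\partial g_k(z^k))$ are at most $C\sqrt{R_k}$. Strong monotonicity gives $\|z^k-\bar u_k\|\le C\sqrt{R_k}$. Hence the pair obtained in Step 0 satisfies

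$$
\|(z^{k-1},\lambda^{k-1})-\bar x_k\|\le C\sqrt{R_k}, \tag{23}
$$

uniformly over the meshes and over all coefficients with $\|\kappa-1\|_\infty\le1/4$.

We construct the coefficient and the meshes in phases $j=1,2,\dots$, starting from $\kappa=1$ and $k_0=0$. In phase $j$, let $\kappa$ be the current coefficient and $x^*=(u^*,\lambda^*)$ its continuous solution.

Apply Lemma 6 with $N=N_0$, $\eta=2^{-j}\eta_*$ and $z=u^*$. For each small $\ell$, it gives a cube and a sign such that $\kappa^\ell=\kappa\pm\eta b_{Q,\ell}$ satisfies

$$
\|F_\ell^{\kappa^\ell}(u^*)-F_\ell^\kappa(u^*)\|\ge c\eta^2.
$$

Let $\bar x_\ell$ and $\bar x_\ell'$ be the discrete solutions for $\kappa^\ell$ on $\mathcal U_\ell$ and $\mathcal U_\ell'$, respectively. As $\ell\to0$, we have $F_\ell^\kappa(u^*)\to-\lambda^*$. Also $\|F_\ell^{\kappa^\ell}(u^*)+\lambda^*\|\le C\|\bar x_\ell-x^*\|$. Therefore

$$
\liminf_{\ell\to0}\|\bar x_\ell-x^*\|>0.
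$$

On the other hand, (P) shows that $\bar x'_\ell$ is also the discrete solution for $\kappa$. Hence $\bar x_\ell'\to x^*$ by Lemma 3.

Let $I_\ell$ and $I'_\ell$ denote nodal interpolation on the two meshes. On both finite element spaces, the $L^2$-norm is uniformly equivalent to $\ell^{n/2}$ times the Euclidean norm of the nodal values. For $v\in C_c^\infty(\Omega)^2$ we thus have

$$
\|I_\ell\bar x'_\ell-x^*\|\le C\|\bar x_\ell'-I_\ell'v\|+\|I_\ell v-x^*\|.
$$

Letting $\ell\to0$ and then $v\to x^*$ gives $I_\ell\bar x_\ell'\to x^*$. Furthermore, any previous iterate $x$ satisfies

$$
\|I_\ell x-\bar x_\ell\|+C\|I'_\ell x-\bar x'_\ell\|\ge\|\bar x_\ell-I_\ell\bar x'_\ell\|.
$$

By (23), there is therefore $\delta_j>0$ with the following property. For all sufficiently small $\ell$, and whatever the previous iterate, an iteration with coefficient $\kappa^\ell$ on at least one of $\mathcal U_\ell,\mathcal U_\ell'$ has residual at least $\delta_j$.

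Choose $k_j>k_{j-1}$ with $\rho_{k_j}\le\min\{\delta_1,\dots,\delta_j\}$. Then fix a sufficiently small $\ell$, below all earlier values, with $k_j\ell\le2^{-j}$. Replace $\kappa$ by $\kappa^\ell$. For each $k_{j-1}<k\le k_j$, choose $\mathcal T_k\in\{\mathcal U_\ell,\mathcal U_\ell'\}$ so that $R_k\ge\delta_j$.

The coefficients converge uniformly and stay within $\eta_*$ of one. By (P), later phases do not alter earlier iterations. The mesh sizes are nonincreasing and summable, and $\min_{i\le k_j}R_i\ge\rho_{k_j}$ for every $j$. □

Taking $\rho_k=k^{-1/2}$ shows that neither $O(1/k)$ nor $o(1/k)$ follows from the stated hypotheses of [5, Theorem 4]. Theorem 3 makes no assertion about the convergence part of that theorem.

## 5. Conclusions

For bounded measurable coefficients, nested meshes satisfying Assumption 1, $\sigma\le\alpha$ and $\tau\le5/3$, the iteration complexity of the mhADMM is $o(k^{-2}\log k)$ in two dimensions and $o(k^{-5/3})$ in three. When the mesh is refined uniformly at every iteration, these bounds cannot be improved by exact subproblem solutions, by other fixed values of $\sigma$ and $\tau$, or by assuming a continuous coefficient close to one. Without nestedness there is no universal rate.

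The lower bounds concern iterations with $h_k\to0$, as in the convergence theory of [5], and do not apply once a final mesh is kept fixed. We have not proved the upper bound for $\sigma>\alpha$ or for curved domains.
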